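\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\tO}{\widetilde O}
\newcommand{\E}{\mathbb E}
\newcommand{\eps}{\varepsilon}
\newcommand{\col}{\operatorname{col}}
\title{A Circular Chromatic Threshold for Combinatorial\\ Clique Detection in Induced $H$-Free Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask when excluding a fixed induced subgraph $H$ allows combinatorial algorithms to beat exhaustive search for $t$-Clique Detection. For every $t\ge3$, we show that the threshold is given by the circular chromatic number $\chi_c(H)$. If $\chi_c(H)<t$, there is a randomized combinatorial algorithm running in $O(n^{t-\eps})$ time for some $\eps=\eps(H,t)>0$. If $\chi_c(H)>t$, the problem is easily seen to be as hard as in general graphs. Consequently, every proper hereditary class admits a polynomial combinatorial speedup for all sufficiently large $t$. Our algorithm also covers an infinite family of patterns with $\chi_c(H)=t$, some of which are new even for triangles and non-induced exclusion. The full classification at $\chi_c(H)=t$ remains open.

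For Triangle Detection, we obtain nearly optimal dependence on the size of the pattern. If $H$ is a triangle-free $k$-vertex graph with a degenerate coloring, the running time is $n^{3-\Omega(1/(k\log^2k))}$. If $H$ is homomorphic to $C_5$, it is $n^{3-\Omega(1/k)}$. Under the BMM Conjecture, some such patterns are known to require $n^{3-O(1/k)}$ time. In particular, excluding an induced odd cycle of any fixed length makes combinatorial Triangle Detection truly subcubic. This answers a question of Abboud, Akmal, Safier, and Wallheimer.

The main tool is \emph{flipping}. We delete edges that are cheap to rule out. In the remaining graph, many copies of a pattern imply many copies in which a chosen edge becomes a non-edge.
\end{abstract}

\tableofcontents

\section{Introduction}

Exhaustive search finds a $t$-vertex clique in an $n$-vertex graph in $O(n^t)$ time. Fast matrix multiplication saves a polynomial factor, but the known \emph{combinatorial} algorithms save only subpolynomial factors~\cite{AFKLM,AFS}. For triangles, the best such bound is $n^3/2^{\Omega(\sqrt{\log n})}$~\cite{CLW}. The BMM Conjecture says that no combinatorial algorithm detects triangles in $O(n^{3-\eps})$ time for a constant $\eps>0$.

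One way to study this barrier is to ask which subgraphs a hard instance must contain. Abboud, Safier, and Wallheimer~\cite{ASWa,ASWb} began this program. Their Dichotomy Hypothesis predicts that excluding $H$ makes combinatorial Triangle Detection truly subcubic exactly when $H$ is $3$-colorable and has at most one triangle. When $H$ is excluded as a \emph{subgraph}, they gave an algorithm for every pattern with a degenerate coloring (Definition~\ref{def:degenerate}).

\paragraph{Induced patterns.}
Excluding $H$ as an \emph{induced} subgraph is a much weaker promise: every proper hereditary class satisfies it for some $H$. The embedding method of~\cite{ASWa} does not adapt directly, because it makes each embedded vertex adjacent to all remaining candidates of one color~\cite[Section~1.1]{ASWb}. There is a reduction from induced exclusion of $H$ to subgraph exclusion of a larger pattern~\cite{ASWb}, but that pattern need not have a degenerate coloring.

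Abboud, Akmal, Safier, and Wallheimer~\cite{AASW} recently handled all bipartite $H$, by a reduction to matrices of bounded VC-dimension. For non-bipartite $H$ no such bound is available, since every bipartite graph is induced $H$-free. They asked whether excluding a single induced odd cycle always gives a truly subcubic combinatorial algorithm. We study the general question.

\begin{quote}
\emph{For which $H$ and $t$ does induced $H$-freeness give a polynomial combinatorial speedup for $t$-Clique Detection?}
\end{quote}

\subsection{Overview of Results}

We answer this question whenever the circular chromatic number of $H$ differs from $t$, and we give algorithms for a family of patterns at the critical value. For triangles and triangle-free patterns with a degenerate coloring, we also show that the filtering lower bound of~\cite{AASW} has nearly the right worst-case dependence on the pattern size. Table~\ref{tab} summarizes the bounds. They concern combinatorial algorithms, and they do not improve on fast matrix multiplication.

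\begin{table}[h]
\centering\small
\begin{tabular}{@{}llll@{}}
\toprule
\textbf{Problem} & \textbf{Excluded induced $k$-vertex pattern} & \textbf{Time} & \\
\midrule
$t$-Clique & $\chi_c(H)<t$ & $n^{t-\eps(H,t)}$ & Corollary~\ref{cor:threshold}\\
$t$-Clique & has a separable $t$-coloring & $n^{t-\eps(H,t)}$ & Theorem~\ref{thm:main}\\
Triangle & triangle-free, with a degenerate coloring & $n^{3-\Omega(1/(k\log^2k))}$ & Theorem~\ref{thm:sharp}\\
Triangle & homomorphic to $C_5$ & $n^{3-\Omega(1/k)}$ & Theorem~\ref{thm:sharp}\\
Triangle & bipartite & $n^{3-\Omega(1/k)}$ & \cite{AASW}\\
\bottomrule
\end{tabular}
\caption{Randomized combinatorial algorithms in induced $H$-free graphs.}
\label{tab}
\end{table}

\subsection{Results in More Detail}

The algorithms below never report a false clique, and they find a clique with probability at least $2/3$ if one exists.

\subsubsection{Separable Patterns and the Threshold}

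A \emph{cut} of a graph is a partition of its vertices into two nonempty sides. In a colored graph, a cut \emph{avoids} the color $s$ if no crossing edge has an endpoint of color $s$.

\begin{definition}[Separable Coloring]
A proper $t$-coloring of $H$ is \emph{separable} if $H$ contains at most one $K_t$, and every induced subgraph of $H$ with at least two vertices either is a $K_t$ or has a cut that avoids one of the $t$ colors.
\end{definition}

\begin{theorem}\label{thm:main}
Let $t\ge3$, and let $H$ have a separable $t$-coloring. For some $\eps=\eps(H,t)>0$, there is a randomized combinatorial algorithm for $t$-Clique Detection in induced $H$-free graphs that runs in $O(n^{t-\eps})$ time.
\end{theorem}

The \emph{circular chromatic number} $\chi_c(H)$ is the least $r\ge1$ for which $V(H)$ can be mapped to a circle of circumference $r$ with adjacent vertices at distance at least $1$. It satisfies $\lceil\chi_c(H)\rceil=\chi(H)$, and $\chi_c(C_{2j+1})=2+1/j$; see~\cite{Vince,Zhu}.

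\begin{corollary}[Threshold]\label{cor:threshold}
Let $t\ge3$ and let $H$ be any graph. Consider $t$-Clique Detection in induced $H$-free graphs.
\begin{enumerate}[label=(\roman*)]
\item If $\chi_c(H)<t$, it has a randomized combinatorial $O(n^{t-\eps})$-time algorithm for some $\eps>0$.
\item If $\chi_c(H)>t$, then unrestricted $t$-Clique Detection on $n$ vertices reduces in $O(n^2)$ time to one instance of it on $tn$ vertices.
\end{enumerate}
\end{corollary}

A proper hereditary class excludes some $H$, so part (i) applies to it for every $t\ge3$ with $t>\chi(H)$.

\subsubsection{Triangle Detection}

\begin{definition}[Degenerate Coloring~\cite{ASWa}]\label{def:degenerate}
A proper $3$-coloring of $H$ is \emph{degenerate} if, in each nonempty induced subgraph other than a triangle, some vertex sees at most one color among its neighbors.
\end{definition}

A degenerate coloring is separable: cut off the vertex in question, and note that the union of two triangles would have no such vertex. Thus Theorem~\ref{thm:main} carries all of these patterns over to the induced setting. It also gives new cases of the original Dichotomy Hypothesis.

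\begin{example}
Let $W_m$ have vertices $a_i,b_i,c_i$ for $1\le i\le m$, and edges $a_ic_i$, $b_ic_i$, and $a_ib_j$ for $i\ne j$. This graph is triangle-free. Coloring by letters is separable, since a cut that separates one index from the others avoids the color of the $c_i$, and a single index spans a path.

On the other hand, in any proper $3$-coloring of $W_{10}$, two pairs $(a_i,b_i)$ and $(a_j,b_j)$ receive the same ordered pair of colors. Every vertex of the hexagon $a_ic_ib_ia_jc_jb_j$ then sees two colors. Hence, for $m\ge11$, the graph $W_m$ has no degenerate coloring even after one vertex is deleted. It is therefore not contained in any pattern covered by~\cite[Theorems~2 and~3]{ASWa}.
\end{example}

The saving in Theorem~\ref{thm:main} decays rapidly with the size of $H$. A second algorithm avoids this loss.

\begin{theorem}\label{thm:sharp}
There is an absolute constant $c>0$ with the following property. Let $H$ be a triangle-free graph on $k\ge2$ vertices. Triangle Detection in induced $H$-free graphs has a randomized combinatorial algorithm running in time
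\begin{enumerate}[label=(\roman*)]
\item $O(n^{3-c/(k\log^2k)})$, if $H$ has a degenerate coloring;
\item $O(n^{3-c/(q^2k)})$, if $H$ is homomorphic to a triangle-free $q$-vertex graph with a degenerate coloring.
\end{enumerate}
\end{theorem}

Every cycle of length at least four is homomorphic to $C_5$, which has a degenerate coloring. This answers the question of~\cite{AASW}.

\begin{corollary}
For every $\ell\ge4$, Triangle Detection in graphs with no induced $C_\ell$ has a randomized combinatorial algorithm running in $n^{3-\Omega(1/\ell)}$ time.
\end{corollary}

For comparison, assume the BMM Conjecture and suppose that $e(H)>3v(H)$. Then combinatorial Triangle Detection in $H$-free graphs requires $n^{3-3v(H)/e(H)-o(1)}$ time~\cite{AASW}, and hence so does the induced version. For large balanced $k$-vertex blowups of $C_5$, this bound is $n^{3-O(1/k)}$. As a function of $k$, the saving in (ii) is therefore optimal up to a constant factor for fixed $q\ge5$, and the saving in (i) is optimal up to a factor of $O(\log^2k)$.

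\subsection{Technical Overview}

We describe the ideas for triangles in a tripartite graph $G$.

\paragraph{Flipping edges.}
Suppose that $G$ has many copies of a pattern with an edge $uw$, and that we want $uw$ to be a non-edge. Fix the images of all other vertices. The candidates for $u$ and $w$ then form a rectangle $X\times Y$. If it has many non-edges, we get many copies of the modified pattern. Otherwise it is almost complete. In that case, the triangles through it are easy to find: for each vertex $z$, we scan the pairs of its neighbors in $X\times Y$, and every unsuccessful probe is one of the few non-edges.

We maintain a subgraph $L\subseteq G$ of \emph{live} edges, and remove almost complete rectangles from $L$ after checking them. Edges of a pattern are required to be live, while its non-edges are required to be non-edges of $G$. After enough removals, each flip loses only a polynomial factor in the number of copies. Since $G$ has no induced $H$, the graph $L$ then has few copies of a denser pattern $D\supseteq H$.

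\paragraph{Joining patterns.}
It remains to find a triangle in a graph with few copies of $D$. Suppose that $D$ consists of two patterns $F_1,F_2$ joined completely on two colors. Each edge between these colors defines a subgraph, obtained by restricting to the neighborhoods of its endpoints. If this subgraph has few copies of $F_2$, it can be solved by induction, and a small number of such subgraphs cover almost all edges of this kind. Otherwise a random copy of $F_2$ is joined to the edge with noticeable probability. The common neighborhood of that copy contains the edge and typically has few copies of $F_1$.

\paragraph{Saving a factor of $k$.}
A $k$-vertex pattern may need $\Theta(k^2)$ flips, and the accumulated loss can make a rectangle too small to be useful. For Theorem~\ref{thm:sharp}, we perform the flips on one random copy. When a rectangle is too small, we discard its two vertices and continue with spare ones. An entropy compression argument bounds how often this happens. Since a degenerate coloring imposes an order on the vertices, managing the spare vertices is a list labeling problem, which accounts for the $\log^2k$ factor.

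\subsection{Related Work}

\paragraph{Asymmetric removal lemmas.}
A pattern is \emph{$K_t$-abundant} if every large graph that is $\eps$-far from $K_t$-free contains it with density polynomial in $\eps$~\cite{GSW}. Gir\~ao, Hurley, Illingworth, and Michel~\cite{GHIM} proved this for \emph{splittable} patterns, in which every subgraph has a cut spanning only two colors. For $t=3$ and triangle-free $H$, these are our separable patterns. Their joining and edge-gluing operations~\cite[Theorems~2.9 and~2.12]{GHIM} are counting counterparts of our joins and flips. Their arguments use quadratically many edge-disjoint cliques, whereas our input may have only one.

\paragraph{Algorithmic ingredients.}
The recursion in Section~\ref{sec:tree} is a variant of the embedding algorithm of~\cite{ASWa}, with the partition by centers from~\cite{AASW}. The reduction to independent blocks, and the use of auxiliary vertices to force a non-edge, follow~\cite{ASWb}. Working only on edges that have not been ruled out is familiar from~\cite{BW,LW}. Entropy compression originates with Moser~\cite{Moser}, and our list labeling scheme adapts that of Itai, Konheim, and Rodeh~\cite{IKR}. For the cyclically colored hexagon, excluded as a colored subgraph, a fast algorithm also follows from the $2$-approximation of directed girth~\cite{CL}.

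\section{Methodology}

This work starts from the open questions in~\cite{AASW}. The results and the text were produced by an AI model. The proofs have not been refereed or formally verified.

\section{Preliminaries}

\paragraph{Conventions.}
We fix $t\ge3$ and $H$, and take $n$ sufficiently large. Multiplicative constants may depend on $t$ and $H$, and $\tO$ hides powers of $\log n$. Graphs are given by adjacency matrices, and a \emph{clique} means a copy of $K_t$. Our algorithms record any clique they encounter, continue running, and report it when they finish or abort. Their running times are worst-case bounds. Any constant success probability can be raised to $9/10$ by repetition.

An \emph{instance of order $n$} is a graph partitioned into independent sets $V_1,\dots,V_t$ of size at most $n$. It is \emph{balanced} if all parts have size exactly $n$.

\begin{lemma}[Independent Blocks]\label{lem:blocks}
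Let $0<\eps\le1$. If clique detection in balanced induced $H$-free instances takes $O(n^{t-\eps})$ time, then in arbitrary induced $H$-free graphs it takes $O(n^{t-\eps/t})$ time.
\end{lemma}
\begin{proof}
Let $b=\lfloor n^{1/t}\rfloor$. For $r\le t$, among any $b^{r-1}$ vertices we can find a $K_r$ or an independent set of size $b$ in $O(b^r)$ time. This is trivial for $r=1$. For $r>1$, repeatedly select a remaining vertex. If it has at least $b^{r-2}$ remaining neighbors, recurse on them with $r-1$. Otherwise discard it and its neighbors. If we never recurse, we select at least $b$ pairwise nonadjacent vertices.

Thus in $O(n^2)$ time we find a clique, or we partition all but fewer than $b^{t-1}$ vertices into independent blocks of size $b$. Search for cliques through the leftover vertices in $O(b^{t-1}n^{t-1})=O(n^{t-1/t})$ time. Then solve the induced subgraph on each set of $t$ blocks, in total time $O((n/b)^tb^{t-\eps})$. Only one call on an instance containing a clique needs to succeed.
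\end{proof}

\paragraph{Live edges.}
Let $G$ be a balanced instance and let $\sigma\in(0,1/2]$. We maintain a spanning subgraph $L$ of live edges, initially $L=G$. A \emph{rectangle} is a pair $X,Y$ of subsets of two distinct parts. Let $e_L(X,Y)$ be its number of live edges, and let $\bar e(X,Y)$ be its number of pairs that are non-edges of $G$. The rectangle is \emph{cheap} if
\[
\bar e(X,Y)\le\sigma\, e_L(X,Y).
\]
To \emph{clear} it is to find a clique of $G$ with an edge in $X\times Y$, if there is one, and then delete the edges of $X\times Y$ from $L$. Thus $L$ contains every clique of $G$ as long as none has been found.

\begin{lemma}[Clearing]\label{lem:clear}
Clearing $R$ rectangles, each cheap when it is cleared, takes $O(\sigma n^t+Rn^{t-1})$ time.
\end{lemma}
\begin{proof}
For each $K_{t-2}$ in the other parts, compute its common neighborhoods $X'\subseteq X$ and $Y'\subseteq Y$. Scan $X'\times Y'$ until an edge of $G$ appears. This takes $O(n^{t-2}(n+\bar e(X,Y)))$ time for the rectangle. Each edge is deleted once, so the values $\bar e(X,Y)$ sum to at most $\sigma t^2n^2$.
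\end{proof}

\begin{lemma}[Random Stopping]\label{lem:stop}
Suppose that a randomized round, applied to any $L$, deletes at least $\Phi(L)n^2$ edges in expectation. Choose $r$ uniformly from $\{0,\dots,R-1\}$ and perform $r$ rounds. The resulting graph satisfies $\E\,\Phi(L)\le t^2/R$.
\end{lemma}
\begin{proof}
Let $L_r$ be the graph after $r$ rounds. Then $\sum_{r<R}\E\,\Phi(L_r)n^2\le e(G)\le t^2n^2$.
\end{proof}

\section{Clique Detection with Few Copies of a Pattern}\label{sec:join}

A \emph{pattern} in this section is a graph $F$ with a proper coloring $\col\colon V(F)\to\{1,\dots,t\}$. It may have one distinguished $K_t$, called its \emph{root}. All other vertices are \emph{free}. An \emph{assignment} maps each free vertex $v$ to $V_{\col(v)}$.

Let $G$ be an instance of order $n$, and let $x$ be a clique of $G$. If $F$ has $p$ free vertices, define $\rho_x(F,G)$ as $n^{-p}$ times the number of assignments that give a homomorphism $F\to G$ when the root is mapped to $x$. If $F$ has no root, we may omit $x$. When sampling an assignment, we pad the parts to size $n$ and reject any sample that uses a padding vertex. Thus $\rho_x(F,G)$ is the probability of sampling a homomorphism.

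\begin{definition}[Tractable Pattern]
A pattern $F$ is \emph{tractable with exponent $\kappa\ge1$} if a randomized combinatorial algorithm does the following. Given any instance $G$ of order $n$ and any $\sigma\in(0,1/2]$, it runs in time
\[
\tO(\sigma n^t+\sigma^{-\kappa}n^{t-1}).
\]
If $G$ has a clique $x$ with $\rho_x(F,G)\le\sigma^\kappa$, it finds some clique with probability at least $9/10$.
\end{definition}

A root with no free vertices is tractable, since its density is $1$. A single free vertex of color $i$ is tractable, by exhaustive search when $|V_i|\le\sigma n$. Deleting edges outside the root only increases densities, so it preserves tractability.

\begin{definition}[Join]
For a color $s$, the \emph{join} $F_1*_sF_2$ is the disjoint union of $F_1$ and $F_2$, together with all edges $uw$ such that $u\in F_1$, $w\in F_2$, and the three colors $\col(u),\col(w),s$ are distinct.
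\end{definition}

\begin{lemma}[Joins Preserve Tractability]\label{lem:join}
If $F_1$ and $F_2$ are tractable and $F_2$ has no root, then $F=F_1*_sF_2$ is tractable.
\end{lemma}
\begin{proof}
For a set $Q$ of vertices, let $G_Q$ be the subgraph induced by $V_s$ and by those $v\in V_i$, $i\ne s$, that are adjacent to all of $Q\setminus(V_i\cup V_s)$. We regard it as an instance of order $n$. We identify assignments with their images when convenient. By definition,
\begin{equation}\label{eq:sym}
P\subseteq V(G_Q)\iff Q\subseteq V(G_P).
\end{equation}
A homomorphism from $F$ is exactly a homomorphism $Q\colon F_2\to G$ together with a homomorphism $F_1\to G_Q$.

A \emph{face} is a $K_{t-1}$ disjoint from $V_s$. Let $\mathcal A_i$ be the algorithm for $F_i$, with exponent $\kappa_i$, and set
\[
\lambda=\sigma^{2^{t-1}},\qquad\theta=(\sigma\lambda)^{\kappa_2}.
\]
The algorithm has three steps.
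\begin{enumerate}[label=(\roman*)]
\item \textbf{Classify the faces.} For each face $f$, estimate $\rho(F_2,G_f)$ to within $\theta/3$, using $O(\theta^{-2}\log n)$ samples. Call $f$ \emph{poor} if the estimate is at most $2\theta/3$.
\item \textbf{Cover the poor faces.} Let $\mathcal U$ be the set of poor faces. While $|\mathcal U|\ge\sigma n^{t-1}$, choose $f'\in\mathcal U$ uniformly, run $\mathcal A_2$ on $G_{f'}$ with parameter $\sigma\lambda$, and remove from $\mathcal U$ all faces contained in $G_{f'}$. Abort if more than $10/\lambda$ iterations are needed. Finally, test every remaining face against every vertex of $V_s$.
\item \textbf{Sample copies of $F_2$.} Draw $\lceil9/\theta\rceil$ assignments $Q$ of $F_2$. For each one that is a homomorphism, run $\mathcal A_1$ on $G_Q$ with parameter $\sigma\theta$.
\end{enumerate}
Step (ii) makes $O(1/\lambda)$ calls and step (iii) makes $O(1/\theta)$ calls. Since $\lambda$ and $\theta$ are fixed powers of $\sigma$, the total time is $\tO(\sigma n^t+\sigma^{-\kappa}n^{t-1})$ for every sufficiently large constant $\kappa$.

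We first bound the probability of aborting. Suppose that $|\mathcal U|\ge\sigma n^{t-1}$. Apply Cauchy--Schwarz once in each of the $t-1$ coordinates, as in~\cite{Erdos}. This gives at least $\lambda n^{2(t-1)}$ pairs $(f,f')$ for which all $2^{t-1}$ coordinatewise mixtures of $f$ and $f'$ lie in $\mathcal U$. Each such pair satisfies $f\subseteq V(G_{f'})$. Hence an iteration removes at least $\lambda n^{t-1}$ faces in expectation. The expected number of iterations is at most $1/\lambda$, so we abort with probability at most $1/10$. By Hoeffding's inequality, all estimates in step (i) are accurate except with probability $1/10$.

Now let $x$ be a clique with $\rho_x(F,G)\le\sigma^\kappa$, let $f$ be its face, and assume that the estimates are accurate.

Suppose that $f$ is poor. Unless we abort, it is either tested directly or removed because of some poor face $f'$. In the latter case, $G_{f'}$ contains $x$ and $\rho(F_2,G_{f'})\le\theta$. Thus $\mathcal A_2$ finds a clique with probability at least $9/10$.

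Suppose that $f$ is not poor, so $\rho(F_2,G_f)\ge\theta/3$. Call $Q$ \emph{relevant} if it is a homomorphism and $G_Q$ contains $x$. By~\eqref{eq:sym}, step (iii) draws a relevant $Q$ with probability at least $1-e^{-3}$. Moreover,
\[
\E_Q\bigl[\mathbf 1\{Q\text{ is relevant}\}\,\rho_x(F_1,G_Q)\bigr]\le\rho_x(F,G)\le\sigma^\kappa.
\]
By Markov's inequality, some relevant sample has $\rho_x(F_1,G_Q)>(\sigma\theta)^{\kappa_1}$ with probability at most $\lceil9/\theta\rceil\sigma^\kappa(\sigma\theta)^{-\kappa_1}$. This is at most $1/10$ for large enough $\kappa$. Otherwise $\mathcal A_1$ succeeds on the first relevant sample with probability at least $9/10$.

In both cases the total failure probability is below $1/2$, and repetition completes the proof.
\end{proof}

\section{Clique Detection in Induced $H$-Free Graphs}\label{sec:flip}

In this section, we prove Theorem~\ref{thm:main} and Corollary~\ref{cor:threshold}.

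\subsection{Completing the Pattern}

\begin{lemma}[Completion]\label{lem:complete}
Fix a separable coloring of $H$, and take its $K_t$ as the root if it has one. There is a tractable pattern $D\supseteq H$ with the same root and the following property. If $u,w\in V(H)$ have different colors and are nonadjacent in $D$, then both are adjacent to all vertices of some $K_{t-2}$ in $D-V(H)$.
\end{lemma}
\begin{proof}
Split $H$ recursively along cuts that avoid a color. Such a cut never splits a $K_t$. We obtain a binary tree whose leaves are single vertices and possibly the root of $H$, and whose internal nodes are labeled by the avoided colors.

For each $u\in V(H)$ and each color $i\ne\col(u)$, create a new $K_{t-2}$, denoted $S_{u,i}$, using the colors other than $i$ and $\col(u)$. Make it complete to $u$, and add it to the leaf containing $u$. A vertex $z\in S_{u,i}$ and all its neighbors have colors different from $i$. Adding $z$ to a pattern $F$ therefore gives a spanning subgraph of $F*_i\{z\}$. By Lemma~\ref{lem:join}, each enlarged leaf is tractable.

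Combine the leaves along the tree, applying $*_s$ at each node labeled $s$. The result $D$ contains $H$, and it is tractable by Lemma~\ref{lem:join}. Let $u,w$ be as in the statement, and let $s$ label the node that separates them. As they are nonadjacent, one has color $s$, say $u$. Then $S_{u,\col(w)}$ uses neither $s$ nor $\col(w)$, so this join makes it complete to $w$.
\end{proof}

\subsection{Flipping Edges}

Let $G$ be a balanced induced $H$-free instance. Let $D$ be as above, with $N$ vertices and exponent $\kappa$. List the non-edges of $H$ that are edges of $D$ as $u_1w_1,\dots,u_mw_m$. The root is complete in $H$, so we may assume that every $u_j$ is free.

For $0\le j\le m$, let $D_j$ be the following system of constraints on a color-preserving map from $V(D)$ to $V(G)$. The pairs $u_1w_1,\dots,u_jw_j$ must map to non-edges of $G$, and all other edges of $D$ must map to edges of $L$. For a clique $x$ of $L$, let $p_j(x)$ be the probability that a random assignment satisfies $D_j$ with the root at $x$. In particular, $p_0(x)=\rho_x(D,L)$.

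\begin{claim}[Few Flipped Copies]\label{claim:few}
If at most $\eta n$ vertices of each part lie in cliques of $G$, then $p_m(x)\le N\eta+N^2/n$.
\end{claim}
\begin{proof}
Except with probability $N\eta+N^2/n$, the map is injective and no free vertex is mapped into a clique. Suppose that such a map satisfies $D_m$. Consider a non-edge $uw$ of $H$. If its endpoints have the same color, or if it is an edge of $D$, then it maps to a non-edge. Otherwise, by Lemma~\ref{lem:complete}, mapping it to an edge would create a clique through a free vertex, since edges incident to $D-V(H)$ are never flipped. Hence the map gives an induced copy of $H$, a contradiction.
\end{proof}

For a subset $X$ of one part and a vertex $y$ of another, define the \emph{surplus}
\[
g(X,y)=\frac{\sigma\,|X\cap N_L(y)|-|X\setminus N_G(y)|}{n},\qquad g^+=\max\{g,0\}.
\]
Given a color-preserving map $\phi$ on $V(D)\setminus\{u_j\}$, let $X_j(\phi)$ be the set of images of $u_j$ that satisfy all constraints of $D_j$ between $u_j$ and vertices other than $w_j$. This set does not depend on $\phi(w_j)$. For any tuple $x\in V_1\times\dots\times V_t$, put
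\[
\Gamma_j(x)=\E_\phi\; g^+\bigl(X_j(\phi),\phi(w_j)\bigr),
\]
where $\phi$ sends the root, if there is one, to $x$ and is uniform elsewhere. No constraint joins two vertices of the same color. Therefore $\Gamma_j(x)$ does not depend on the coordinate of $x$ with color $\col(u_j)$, and we can view $\Gamma_j$ as a function of $(t-1)$-tuples.

\begin{lemma}[Flipping]\label{lem:flip}
For every clique $x$ of $L$, we have $p_j(x)\ge\sigma p_{j-1}(x)-\Gamma_j(x)$.
\end{lemma}
\begin{proof}
The systems $D_{j-1}$ and $D_j$ differ only on $u_jw_j$. Let $I(\phi)$ indicate that all constraints not involving $u_j$ hold. Averaging first over the image of $u_j$ gives
\[
\sigma p_{j-1}(x)-p_j(x)=\E_\phi\bigl[I(\phi)\,g(X_j(\phi),\phi(w_j))\bigr]\le\Gamma_j(x).\qedhere
\]
\end{proof}

\begin{lemma}[Removing Surplus]\label{lem:prune}
Let $m\ge1$ and $0<\eta\le\sigma$. In $\tO(\sigma n^t+\eta^{-4}n^{t-1})$ time we can compute $L\subseteq G$ so that the following holds with probability at least $4/5$. Either we have found a clique, or every clique $x$ of $G$ lies in $L$ and satisfies $\Gamma_j(x)\le3\eta$ for all $j$.
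\end{lemma}
\begin{proof}
In one round, choose $j$ and $\phi$ uniformly, including the images of the root vertices. In $O(n^2)$ time, compute
\[
X=X_j(\phi),\qquad Y=\{y\in V_{\col(w_j)}:g(X,y)>0\}.
\]
This rectangle is cheap, and we clear it. Doing so deletes at least $n\sum_yg^+(X,y)$ edges. Since $\phi(w_j)$ is uniform and independent of $X$, the expected number deleted is at least $\Phi(L)n^2$, where
\[
\Phi(L)=\frac1m\sum_{j=1}^m\E_x\,\Gamma_j(x)
\]
and $x$ is a uniform tuple. Apply Lemma~\ref{lem:stop} with $R=\lceil1/(\sigma\eta)\rceil$. By Markov's inequality, $\Phi(L)\le10t^2\sigma\eta$ with probability at least $9/10$. In that case, at most $10mt^2\sigma n^{t-1}$ pairs of an index $j$ and a $(t-1)$-tuple have $\Gamma_j\ge\eta$.

Next, estimate every value of every $\Gamma_j$ to within $\eta$. For fixed $\phi$, the surplus is the mean of $n$ numbers in $[-1,1]$, each computable in constant time. The average of $\lceil4/\eta^2\rceil$ random ones has expected absolute error at most $\eta/2$. Taking positive parts does not increase this error. Average these positive parts over $O(\eta^{-2}\log n)$ independent choices of $\phi$. By Hoeffding's inequality, all estimates are accurate with probability at least $9/10$.

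Flag the pairs whose estimates exceed $2\eta$, and abort if there are more than $10mt^2\sigma n^{t-1}$. Otherwise test all $n$ extensions of each flagged tuple. On the two good events we do not abort, and a clique with some $\Gamma_j(x)>3\eta$ is found. Lemma~\ref{lem:clear} bounds the time for the rounds.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemma~\ref{lem:blocks}, it suffices to treat balanced instances. Set
\[
\eta=n^{-1/5},\qquad\sigma=\eta^{1/(\kappa+m+1)}.
\]
First sample $\lceil3/\eta\rceil$ vertices from each part, and search for cliques through each of them. Next compute $L$ by Lemma~\ref{lem:prune}, or take $L=G$ if $m=0$. Finally, run the algorithm for the tractable pattern $D$ on $L$ with parameter $\sigma$. The total time is $\tO(\sigma n^t)$.

Suppose that $G$ has a clique $x$. If more than $\eta n$ vertices of some part lie in cliques, the first step succeeds with probability at least $1-e^{-3}$. Otherwise Claim~\ref{claim:few} applies. With probability at least $4/5$, we have either found a clique or can iterate Lemma~\ref{lem:flip} to obtain
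\[
\sigma^m\rho_x(D,L)\le p_m(x)+3m\eta\le(N+N^2+3m)\,\sigma^{\kappa+m+1}.
\]
For large $n$, this gives $\rho_x(D,L)\le\sigma^\kappa$. The last step then succeeds with probability at least $9/10$. The overall success probability exceeds $2/3$.
\end{proof}

\subsection{The Threshold}

\begin{proof}[Proof of Corollary~\ref{cor:threshold}]
Suppose that $\chi_c(H)<t$. After rescaling, there is a map $f\colon V(H)\to\mathbb R/t\mathbb Z$ that places adjacent vertices at distance strictly greater than $1$. Color $v$ by $\lfloor f(v)\rfloor\bmod t$. This coloring is proper.

In any nonempty induced subgraph, choose $v$ with the largest fractional part of $f(v)$. Every vertex of color $\col(v)+1$ in that subgraph is within distance $1$ of $v$ on the circle, so it is not a neighbor of $v$. It follows that the subgraph is not a $K_t$. If it has at least two vertices, the cut isolating $v$ avoids the color $\col(v)+1$. Hence the coloring is separable, and Theorem~\ref{thm:main} applies.

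If $\chi_c(H)>t$, then $H$ is not $t$-colorable. Given any $G$, take $t$ copies of its vertex set, and join $(u,i)$ to $(v,j)$ when $uv\in E(G)$ and $i\ne j$. This graph is $t$-partite, hence $H$-free, and it has a clique exactly when $G$ does.
\end{proof}

\section{Nearly Optimal Exponents for Triangle Detection}

In this section, we prove Theorem~\ref{thm:sharp}. Let $t=3$. Attach a new leaf to every vertex of $H$, and in case (ii) also to every vertex of the target graph. This preserves the hypotheses, weakens the promise on $G$, and doubles $k$ and $q$. We may therefore assume that distinct vertices of $H$ have distinct neighborhoods. Every map from $H$ that preserves both adjacency and nonadjacency is then injective.

\subsection{Resilient Hosts}

A \emph{type} is an ordered pair $(\alpha,\beta)$ of distinct colors, called the \emph{color} and the \emph{forward color}. Given a degenerate coloring of a triangle-free graph, repeatedly remove a vertex that sees at most one color. This orders the vertices and gives them types, so that all later neighbors of a vertex have its forward color.

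A \emph{host} is a sequence of $M$ typed \emph{slots}. Two slots $i<j$ of different colors form a \emph{positive} pair if $j$ has the forward color of $i$, and a \emph{negative} pair otherwise. A \emph{placement} of the colored graph $H$ is an injective color-preserving map to the slots that sends edges to positive pairs.

Consider the following game. A player chooses a placement. An adversary repeatedly \emph{evicts} a vertex from its slot. The player must then move that vertex, and may move others, so as to obtain a placement again. Vertices may move only to slots that have never been occupied. The host is \emph{$d$-resilient} if the player has a deterministic strategy that survives $2d$ evictions. This implies $2d\le M$.

\begin{lemma}[Host Construction]\label{lem:host}
In case (i) of Theorem~\ref{thm:sharp}, there is a $d$-resilient host with $M=O(k\log^2k)$ and $d=\Omega(M)$, where the constants are absolute. In case (ii), there is one with $M=3qk$ and $d=k$.
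\end{lemma}
\begin{proof}
In case (ii), order the target graph as above and replace each vertex by $3k$ consecutive slots of its type. Color each vertex of $H$ like its image, and keep it in the corresponding block. Each eviction uses one more slot.

In case (i), order $H$ as above and pad it with dummy items to $2^\ell$ items, where $\ell=\lceil\log_2k\rceil$. Let $\Delta=2\ell+1$. A \emph{cell} consists of six consecutive slots, one of each type. The items occupy cells in increasing order, and each vertex uses the slot of its own type. This always gives a placement. Each item owns a \emph{stock} of unused cells lying after it and before the next item. Initially each stock has size $2\ell\Delta+1$, so $M=12(\ell\Delta+1)2^\ell$.

Build a complete binary tree on the items. A node of height $j$ is \emph{healthy} if the stocks of its items contain at least $(j\Delta+1)2^j$ cells in total. All nodes will be healthy before each eviction, so the evicted item can move to the first cell of its stock. While some node is unhealthy, choose a highest one and \emph{rebuild} its parent, which is healthy. To rebuild a node of height $j$, pool the stocks of its items and divide them, in order, into $2^j$ consecutive groups of sizes as equal as possible. Each item moves to the first cell of its group and keeps the rest as its stock. This preserves the order, consumes $2^j$ cells, and leaves each of these stocks with at least $j\Delta$ cells.

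The strategy works as long as the root stays healthy. At any moment, let $C_j$ count the cells consumed so far by evictions and by rebuilds at heights at most $j$. Thus $C_0$ is the number of evictions. Consider a rebuild at a node of height $j$. Just after the previous rebuild of this node or of an ancestor, or at the start if there was none, each of its items had at least $j\Delta$ cells. A child has since become unhealthy. Therefore evictions and lower rebuilds have consumed more than $(\Delta-1)2^{j-1}=\ell2^j$ cells inside that child in the meantime. These charges are disjoint for distinct rebuilds at height $j$. It follows that
\[
C_j\le(1+1/\ell)\,C_{j-1},\qquad\text{and hence}\qquad C_\ell\le3C_0.
\]
The root is healthy while $C_\ell\le\ell\Delta2^\ell$, so we may take $d=\lfloor\ell\Delta2^\ell/6\rfloor$.
\end{proof}

Fix such a host and a balanced induced $H$-free instance $G$, and set
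\begin{equation}\label{eq:param}
\sigma=n^{-d/(6M^2)},\qquad\tau=\sigma^{4M^2/d}=n^{-2/3}.
\end{equation}
A color-preserving assignment of slots to vertices is \emph{valid} if positive pairs map to edges of $L$ and negative pairs map to non-edges of $G$.

\subsection{The Embedding Tree}\label{sec:tree}

A \emph{box} is a product $B=B_1\times B_2\times B_3$ with $B_i\subseteq V_i$. We build a random tree of boxes, starting from $V_1\times V_2\times V_3$ at depth $0$. Consider a box at depth $i-1<M$. Let slot $i$ have type $(\alpha,\beta)$, and let $\gamma$ be the third color.
\begin{enumerate}[label=(\roman*)]
\item \textbf{Small boxes.} If a side of $B$ has fewer than $\sigma^{M+1}n$ vertices, search $B$ exhaustively and give it no children.
\item \textbf{Low degrees.} For each $y\in B_\beta$ with fewer than $\sigma|B_\alpha|$ live neighbors in $B_\alpha$, search for live triangles of $B$ through $y$, and discard $y$.
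\item \textbf{Centers.} Draw $\lceil\ln(10M)/\sigma\rceil$ independent uniform \emph{centers} from $B_\alpha$, and search for triangles of $G$ through each. Give each remaining $y\in B_\beta$ to the first center that is its live neighbor, if there is one.
\item \textbf{Children.} For each center $v$, create a child whose sides are $B_\alpha$, the vertices given to $v$, and $B_\gamma\setminus N_G(v)$.
\end{enumerate}
Call the boxes at depth $M$ \emph{final}. Let $\pi(L)n^3$ be their expected total volume.

\begin{lemma}[Embedding Tree]\label{lem:tree}
The tree can be built in $O(\sigma n^3+\sigma^{-M}n^2)$ time. For any fixed triangle of $L$, with probability at least $9/10$, it lies in a final box or some triangle is found.

Moreover, there is an $O(n^2)$-time sampler that outputs a valid assignment of all slots with probability $\pi(L)$, and otherwise fails. It outputs any particular assignment with probability at most $\sigma^{-M(M+2)}n^{-M}$.
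\end{lemma}
\begin{proof}
There are $O(\sigma^{-M})$ boxes, so the small ones cost $O(\sigma n^3)$ in total. Any other nonfinal box costs $O(\sigma|B|)$, plus $O(n^2)$ for itself and for each child. Boxes at the same depth are disjoint, which gives the time bound.

Suppose that a box contains the fixed triangle $x$, and that it is not found in steps (i) or (ii). Then $x_\beta$ is given to a center $v$, except with probability $1/(10M)$. If $v$ is adjacent to $x_\gamma$, step (iii) finds a triangle. Otherwise $x$ lies in a child. Now take a union bound over the $M$ depths.

The sampler chooses a uniform triple $x$ and generates only the branch containing it, omitting all searches. If it reaches a final box, it outputs the centers along the branch. This happens with probability $\pi(L)$, and the output is valid because the boxes are nested. Condition on $x$ and on all earlier depths. If the branch continues, the next center is uniform among the live neighbors of $x_\beta$ in $B_\alpha$. There are at least $\sigma^{M+2}n$ of these, which gives the last assertion.
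\end{proof}

\subsection{Finding a Large Cheap Rectangle}

\begin{lemma}[Flipping One Copy]\label{lem:chain}
There is an $O(n^2)$-time procedure that, with probability at least $\pi(L)-\sigma$, outputs a cheap rectangle with at least $\tau n^2$ live edges. Otherwise it outputs nothing.
\end{lemma}
\begin{proof}
Run the sampler, and stop if it fails. Start the game with the player's initial placement. We maintain a valid assignment of a set of \emph{active} slots, initially all of them, while changing some positive pairs to negative.

In each step, take the first non-edge of $H$, in a fixed order, whose slots $u,w$ currently form a positive pair. Let $X$ and $Y$ be the sets of images of $u$ and $w$, respectively, that satisfy all constraints with the other active slots. Compute $e_L(X,Y)$ and $\bar e(X,Y)$, and perform the first applicable action.
\begin{description}
\item[Discard.] If $e_L(X,Y)<\tau n^2$, make $u$ and $w$ inactive. Give up if this is the $d$th discard. Otherwise evict the vertex on $u$, and then the vertex on $w$ if it is still there.
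\item[Output.] If the rectangle is cheap, output it and stop.
\item[Flip.] Reassign $(u,w)$ to a uniformly random non-edge of $G$ in $X\times Y$, and make the pair $uw$ negative.
\end{description}

The assignment stays valid, and all occupied slots are active after each step. Each slot holds at most one vertex of $H$ during the game. Hence a flipped pair never holds an edge of $H$. If no non-edge of $H$ were on a positive pair, the placement and the assignment would give an induced copy of $H$. The next step is therefore always defined. There are at most $\binom M2$ flips and $d$ discards, so the procedure outputs a rectangle or gives up within $M^2$ steps.

It remains to bound the probability of giving up. A word $\omega$ recording a sequence of $a$ discards and $b$ flips determines the placement, the signs of all pairs, and the set $S_\omega$ of active slots. We claim that, for every assignment $\phi$ of $S_\omega$,
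\begin{equation}\label{eq:entropy}
\Pr[\text{the sampler succeeds, the first steps are $\omega$, and they lead to $\phi$}]
\le\sigma^{-M(M+2)-b}\,\tau^a\,n^{-|S_\omega|}.
\end{equation}
For the empty word, this is Lemma~\ref{lem:tree}. For the induction step, the values of $\phi$ outside $u,w$ determine $X$ and $Y$. The preceding assignment has these same values and maps $uw$ to a live edge of $X\times Y$. Thus there are at most $e_L(X,Y)$ possible predecessors. For a discard, this number is less than $\tau n^2$, and two slots become inactive. For a flip, each predecessor leads to $\phi$ with probability at most $1/\bar e(X,Y)$, and $e_L(X,Y)/\bar e(X,Y)<1/\sigma$. This proves~\eqref{eq:entropy}.

Sum~\eqref{eq:entropy} over all $\phi$ and over the at most $2^{M^2+1}$ words with $a=d$. We have $M(M+2)+b\le3M^2$. By~\eqref{eq:param}, the probability of giving up is at most
\[
2^{M^2+1}\sigma^{-3M^2}\tau^d=2^{M^2+1}\sigma^{M^2}\le\sigma
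\]
for large $n$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
In one round, run Lemma~\ref{lem:chain} and clear the rectangle if there is one. The round deletes at least $(\pi(L)-\sigma)\tau n^2$ edges in expectation. Apply Lemma~\ref{lem:stop} with $R=\lceil1/(\sigma\tau)\rceil$. The resulting live graph satisfies
\[
\E\,\pi(L)\le\sigma+\frac{9}{\tau R}\le10\sigma.
\]
Now build the full embedding tree with fresh randomness. If its final boxes have total volume at most $100\sigma n^3$, search them exhaustively. By Markov's inequality, this happens with probability at least $9/10$.

If $G$ has a triangle and clearing found none, then that triangle is live. By Lemma~\ref{lem:tree} and a union bound, the algorithm succeeds with probability at least $4/5$. By Lemmas~\ref{lem:clear} and~\ref{lem:tree}, its running time is
\[
O\bigl(\sigma n^3+(R+\sigma^{-M})n^2\bigr)=O(\sigma n^3),
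\]
because $\sigma\ge n^{-1/6}$, $R=O(n^{5/6})$, and $\sigma^{-M}\le n^{1/6}$. Lemma~\ref{lem:blocks} gives time $O(n^{3-d/(18M^2)})$ in arbitrary induced $H$-free graphs. Substituting the two hosts from Lemma~\ref{lem:host} proves (i) and (ii).
\end{proof}

\section{Conclusion}

We showed that excluding an induced $H$ gives a polynomial combinatorial speedup for $t$-Clique Detection when $\chi_c(H)<t$, while the problem is as hard as the general one when $\chi_c(H)>t$. Both outcomes occur at the critical value. For $t=3$, a triangle with a pendant edge is covered by Theorem~\ref{thm:main}, and two triangles sharing an edge are hard under the BMM Conjecture~\cite{ASWa}. We have not proved the full Dichotomy Hypothesis. We end with three questions.
\begin{itemize}
\item Is every $K_3$-abundant pattern tractable? Assuming Ruzsa's genus conjecture, some triangle-free $3$-colorable patterns are not abundant~\cite{GSW}, so a positive answer might still leave cases of the hypothesis open.
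\item Can the saving in Theorem~\ref{thm:main} be made inverse polynomial in the size of every separable pattern?
\item Is there one $\eps>0$ such that, for every $\ell$, combinatorial Triangle Detection in induced $C_\ell$-free graphs takes $O(n^{3-\eps})$ time? The filtering lower bound does not rule this out.
\end{itemize}

\end{document}
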